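# Non-Convex Certified Decentralized Unlearning via Gossip Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized unlearning (DU) asks a peer-to-peer network to forget a client without retraining. For non-convex losses, the trajectory-aware certificate of Wu et al. (2026b) multiplies a client's influence by $\Gamma^t$ after $t$ rounds, where $\Gamma=(1+\gamma L)^K$ is the expansion of $K$ local SGD steps. We show that if the Gaussian perturbation is spread over training, only one mixing time of this expansion has to be paid for. On any time-varying network with $N$ clients and spectral parameter $\rho$, the factor becomes $O(N^\theta)$ with $\theta=\log\Gamma/\log(1/\rho)$, uniformly in $t$, whenever $\theta<1/2$. For small steps it tends to one. We prove that the exponent $\theta$ is optimal, and that with shared noise exponential growth returns for $\theta>1/2$. A departing client computes the certificate from the messages it exchanges. The certificate needs neither convexity nor bounded gradients, and it covers the change of topology, a data-dependent checkpoint and sequential requests.

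## 1. Introduction

In decentralized learning, clients train a common model by alternating local SGD with gossip averaging (Koloskova et al., 2020). A client may later exercise its right to be forgotten. Retraining honors this request, but it is expensive. Certified unlearning asks for a cheaper procedure whose output is $(\epsilon,\delta)$-indistinguishable from that of retraining.

TRACE-DU (Wu et al., 2026b) tracks each client's contribution along the trajectory, rolls back to the last checkpoint whose sensitivity is affordable, and perturbs it. Its main result (Theorems 4.4 and 4.5 there) calibrates the noise to

$$\sum_{p<t}G^{(t-p-1)K}\,\frac{\|x_c^p-\bar x^p\|}{N-1},\tag{1}$$

where $G=1+\gamma L$ for non-convex losses.

Two difficulties remain. First, the weights in (1) grow exponentially, so a polynomial noise budget preserves only logarithmically many rounds of steady influence. Second, (1) is not a valid bound as stated: it vanishes under uniform mixing on a complete graph, although the client does move the model. Repairing the proxy does not remove the exponential (Proposition 4.1). Three observations do.

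**(1). Only the average needs noise.** Local steps expand differences between two runs, while gossip contracts every component except their average. A small shift of the training noise can hold the averages together, and the network controls the rest.

**(2). Expansion matters for one mixing time.** A client's influence starts at its neighbors. It can grow while it is concentrated, but it decays once it has spread. A purely spectral estimate misses this and loses $\sqrt N$.

**(3). Recent influence can be subtracted.** The departing client keeps a discounted sum of what it has sent into the network. Removing that sum at the checkpoint lets its mini-batch fluctuations cancel before they are charged.

**Our Contributions.** We turn these observations into a method, **MIX-DU**.

- We prove a traceable certificate in which the factor $\Gamma^t$ is replaced by $O(N^\theta)$ (Theorem 4.3). It covers the whole consensus trajectory, and extends to all final local models and to sequential requests.
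- We prove that the exponent, the threshold $\theta=1/2$ and the small-step leading constant are sharp (Theorem 5.1).
- We bound the stationarity of the unlearned model and the probability that any replay is needed (Corollary 4.5).

The price is that the learner adds noise in every round. Proposition 4.1 shows that a single perturbation at the checkpoint cannot suffice. As in earlier checkpoint methods, the guarantee concerns released models. It does not cover an observer who holds the noise or the stored checkpoints.

## 2. Related Work

**Machine Unlearning.** Checkpoint methods for non-convex losses (Fraboni et al., 2024; Mu and Klabjan, 2025) rest on the expansion bounds of Hardt et al. (2016) and inherit their exponential growth. Noisy training is an established alternative on one machine (Chien et al., 2024), and Benarroch et al. (2026) give per-instance certificates for non-expansive dynamics. Koloskova et al. (2025) certify noisy fine-tuning against a reference that is also fine-tuned. With a server, subsampling and replay give exact unlearning (Tao et al., 2024; Yin et al., 2026). That argument does not carry over to gossip, where an idle client still alters the trajectory as a relay.

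**Decentralized Unlearning.** The certificate of PDUDT (Qiao et al., 2025) depends on global problem constants, and that of CDU (Wu et al., 2026a) requires convexity. RR-DU (Lamri and Maniatakos, 2025) uses a random walk on a fixed graph. TRACE-DU is the closest work. We keep its gossip protocol, its smoothness assumption and its idea of selecting a checkpoint from a running score, which goes back to Fraboni et al. (2024).

**Private Decentralized Learning.** Accounting for every message with independent noise costs a factor of up to $\sqrt N$ relative to a server. Network privacy analyses (Cyffers et al., 2022; Koskela and Kulkarni, 2025) and pairwise cancelling noise (Allouah et al., 2024) reduce this loss, and they also protect against insiders. They assume bounded sensitivity and compare two datasets on the same graph. We know of no earlier result that determines the network factor for non-convex gossip SGD when a node is removed.

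*Table 1.* Total standard deviation of the noise on the consensus model needed to keep $T$ rounds, for non-convex losses and influence $\Omega$ per round. The unit is $\Omega/\mu$, with $\mu$ as in Definition 3.3.

| Method | Noise is added | Total noise |
|---|---|---|
| TRACE-DU with the proxy repaired | once | $(\Gamma^T-1)/(\Gamma-1)$ |
| Per-message accounting | every round | $\sqrt N\,T$ |
| **MIX-DU**, $\theta<1/2$ | every round | $O(N^\theta)\,T$ |
| **MIX-DU**, $\gamma\to0$ | every round | $(1+o(1))\,T$ |

The last row equals what the repaired TRACE-DU bound gives for *convex* losses.

**Borrowed Tools.** Steering the unstable modes through the noise while contraction handles the others is the asymptotic coupling of Hairer (2002) and Mattingly (2002). It is related to the shifted divergences of Feldman et al. (2018). Stopping when an individual budget runs out is a privacy filter (Feldman and Zrnic, 2021), whose Gaussian form is due to Smith and Thakurta (2022) and Koskela et al. (2023). These filters already give the last row of Table 1 under exact averaging. Our contribution concerns finite mixing.

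## 3. Preliminaries

**Decentralized Learning.** Let $\mathcal I$ be a set of $N$ clients. Client $i$ has loss $f_i=\mathbb E_\xi F_i(\cdot,\xi)$ on $\mathbb R^d$, and $f_S$ is the average over $S\subseteq\mathcal I$. Let $\mathcal G_i^t$ be the composition of its $K$ steps $x\mapsto x-\gamma\nabla F_i(x,\xi_i^{t,k})$ in round $t$, with independent samples. From a common $x^0$, training runs

$$y_i^t=\mathcal G_i^t(x_i^t),\qquad x_i^{t+1}=\sum_jQ^t_{ij}y_j^t+\sigma Z_i^t,\qquad 0\le t<T.\tag{2}$$

The matrices $Q^t$ are deterministic, symmetric and doubly stochastic. The noise is independent across rounds and of the samples. It is either

- *shared*: $Z_i^t=z^t\sim\mathcal N(0,I_d)$ for all $i$, generated from a common seed; or
- *private*: the $Z_i^t\sim\mathcal N(0,NI_d)$ are independent.

Both put variance $\sigma^2$ on the average model. Let $\mathcal F_t$ be generated by the samples of rounds $\le t$ and the noise of rounds $<t$.

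For a deleted set $R$, write $S=\mathcal I\setminus R$ and $n=|S|$. *Retraining* runs (2) on $S$ with the same noise law and with deterministic doubly stochastic matrices $P^t$. The default is *rerouting*: the weight of each edge into $R$ moves to the self-loop. We write $J$ for the uniform averaging matrix.

**Assumption 3.1.** For some $\rho\in(0,1)$ and all $t$, $\|P^t-J\|_2\le\lambda:=\sqrt\rho$.

**Assumption 3.2.** Every $F_i(\cdot,\xi)$ has an $L$-Lipschitz gradient.

Both assumptions are in force throughout. Set

$$\Gamma=(1+\gamma L)^K,\quad \beta=\Gamma-1,\quad \theta=\frac{\log\Gamma}{\log(1/\rho)},\quad \tau=\Big\lceil\frac{\log N}{\log(1/\rho)}\Big\rceil,\quad \chi=\tau+\frac1{1-\lambda}.$$

Then $\theta<1/2$ is equivalent to $\lambda\Gamma<1$, and $\Gamma^\tau\le\Gamma N^\theta$. For $v=(v_i)_{i\in S}$, put

$$\bar v=\frac1n\sum_iv_i,\qquad \Pi v=v-\bar v\mathbf 1,\qquad |v|_p=\Big(\frac1n\sum_i\|v_i\|^p\Big)^{1/p}.$$

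Thus $\|\bar v\|\le|v|_1\le|v|_2$ and $|\Pi P^tv|_2\le\lambda|\Pi v|_2\le\lambda|v|_2$. For a sequence in time, $\|a\|_{<t}=(\sum_{p<t}\|a^p\|^2)^{1/2}$.

**Decentralized Unlearning.** Deleted sets and request rounds do not depend on the algorithm's randomness.

**Definition 3.3.** An output $X$ achieves client-wise $(\epsilon,\delta)$-unlearning if, with $Y$ the corresponding output of retraining, every measurable $W$ satisfies

$$\mathbb P(X\in W)\le e^\epsilon\,\mathbb P(Y\in W)+\delta,\qquad \mathbb P(Y\in W)\le e^\epsilon\,\mathbb P(X\in W)+\delta.$$

It is *$\mu$-certified* if this holds for every $\epsilon\ge0$ with

$$\delta=\delta_\mu(\epsilon):=\Phi(\mu/2-\epsilon/\mu)-e^\epsilon\Phi(-\mu/2-\epsilon/\mu),$$

where $\Phi$ is the standard normal distribution function.

The value $\delta_\mu(\epsilon)$ is the least $\delta$ for the pair $\mathcal N(0,1),\mathcal N(\mu,1)$, and it increases strictly with $\mu$ (Balle and Wang, 2018; Dong et al., 2022). The Gaussian tail bound shows that $\mu=\sqrt{2\ln(1/\delta)+2\epsilon}-\sqrt{2\ln(1/\delta)}$ gives $(\epsilon,\delta)$-unlearning.

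## 4. Our Method

### 4.1. Trajectory-Aware Unlearning via Gossip Contraction

**Flux from the Deleted Clients.** Define the *flux* as the amount by which the stored trajectory violates the retraining update:

$$\phi_i^t=x_i^{t+1}-\sigma Z_i^t-\sum_{j\in S}P^t_{ij}\mathcal G_j^t(x_j^t)\quad(i\in S),\qquad \Omega^t=|\phi^t|_1.\tag{3}$$

Under rerouting,

$$\phi_i^t=\sum_{c\in R}Q^t_{ic}(y_c^t-y_i^t).$$

A single departing client therefore knows its flux from the messages it exchanges. The flux repairs (1).

**Proposition 4.1.** *Let every $\mathcal G_i^t$ be $\Gamma_0$-Lipschitz, and let $\omega$ be retraining with the same samples and noise. Then the averages over $S$ satisfy*

$$\|\bar x^t-\bar\omega^t\|\le\sum_{p<t}\Gamma_0^{\,t-p-1}\Omega^p.$$

*There is a noiseless quadratic instance with constant $\Omega^p=\Omega>0$ on which equality holds with $\Gamma_0=\Gamma$, while (1) equals zero. On this instance, perturbing both runs only at round $U$ is $\mu$-certified only if the standard deviation is at least $\Omega(\Gamma^U-1)/(\beta\mu)$.*

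**Sensitivity Bound with Gossip Contraction.** If the average of a perturbation is removed in every round, its growth stops at the mixing time.

**Lemma 4.2.** *Let $\theta<1/2$. Let the $M^k$ be block-diagonal with $d\times d$ blocks satisfying $\|M_i^k-I\|\le\beta$, and let the $P^k$ satisfy Assumption 3.1. If $e_0=\Pi\phi$ and $e_{k+1}=\Pi P^kM^ke_k$, then*

$$|e_k|_1\le h_k|\phi|_1,\qquad h_k:=3\,\Gamma^k\lambda^{\max\{k-\tau,0\}}.$$

*For $k\ge\tau$, the same bound holds for $|e_k|_2$.*

Fix a memory parameter $q\in[0,1)$. Starting from $o^0=0$, split the net flux into a charged part $m^t$ and a pending part $o^{t+1}$:

$$m^t=(1-q)(o^t+\bar\phi^t),\qquad o^{t+1}=q\,(o^t+\bar\phi^t).\tag{4}$$

Our sensitivity score is

$$\Upsilon(t)=\mathcal K_0\,\|m\|_{<t}+\mathcal K_1\,\|\Omega\|_{<t},\tag{5}$$

where

$$\mathcal K_0=1+\frac{q\beta}{1-q}\cdot\frac{1-\lambda}{1-\lambda\Gamma},\qquad \mathcal K_1=\beta\sum_{k\ge0}h_k=3\Big(\Gamma^\tau-1+\frac{\beta\,\Gamma^\tau}{1-\lambda\Gamma}\Big).$$

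Maintaining it takes one vector and two scalars. For $q=0$ we have $\mathcal K_0=1$ and $m^t=\bar\phi^t$, so

$$\Upsilon(t)\le C_{\rho,\Gamma}\,N^\theta\Big(\sum_{p<t}(\Omega^p)^2\Big)^{1/2}.\tag{6}$$

If $\beta\chi\le1/2$, then $1-\lambda\Gamma\ge(1-\lambda)/2$ and $\Gamma^\tau\le e^{\beta\tau}\le\sqrt e$, which gives $\mathcal K_1\le10\beta\chi$. For small steps, only the net flux is charged to first order, and traffic that the client merely relays cancels.

**Checkpoint Selection.** For a request at round $t_u\le T$, choose

$$U=\max\{t\le t_u:\ \Upsilon(t)\le\mu\sigma\}.\tag{7}$$

**Algorithm 1 MIX-DU**

1. *Learning.* Run (2), storing the local models and the random seeds.
2. *Selection.* On request $R$, compute $U$ from (3)–(5) and (7).
3. *Correction.* For $i\in S$ and $t\le U$, define $\tilde x_i^t=x_i^t-o^t$.
4. *Replay.* For $U\le t<T$, set $\tilde x_i^{t+1}=\sum_{j\in S}P^t_{ij}\mathcal G_j^t(\tilde x_j^t)+\sigma Z_i^t$, using the same seeds.
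5. *Release.* Output $\hat x^t=\frac1n\sum_{i\in S}\tilde x_i^t$ for any desired rounds $t$.

Reusing the samples matters, because the event $\{U=t\}$ depends on those of round $t$. The cap $t_u$ may be replaced by any smaller fixed round.

**Theorem 4.3.** *Let $\theta<1/2$, with shared or private noise. For every $R$, $t_u$, $T$, $q$ and $\mu,\sigma>0$:*

*(i) There are $\mathcal F_t$-measurable vectors $u^t$ with $\|u\|_{<T}\le\Upsilon(U)$ such that retraining with noise $\sigma Z_i^t+u^t$ has average exactly $\hat x^t$ in every round.*

*(ii) The whole trajectory $(\hat x^0,\dots,\hat x^T)$ is $\mu$-certified.*

Each client also keeps its own model. These models can be certified jointly after one further mixing time, with exponentially small extra noise.

**Corollary 4.4.** *Cap $U$ at $T-\tau-k\ge0$, where $k\ge0$. Let every retained client, in both unlearning and retraining, add independent $\mathcal N(0,s^2I_d)$ noise to its final model, with $s=\sqrt N(\lambda\Gamma)^k\sigma/\beta$. Then the trajectory of Theorem 4.3 and all $n$ final local models are jointly $\sqrt2\mu$-certified.*

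**Utility and Replay Cost.** The certificate needs no gradient bound. We use one only to estimate its size.

**Corollary 4.5.** *Use shared noise, rerouting, $q=1/\Gamma$ and $t_u=T$. Assume that*

- *$\|Q^t-J\|_2\le\lambda$ and $|R|\le N/2$;*
- *$\|\nabla F_i\|\le H$ for all $i$, and $\|\nabla f_c-\nabla f_{\mathcal I}\|\le\zeta$ for $c\in R$;*
- *$f_S(x^0)-\inf f_S\le\Delta$, $\alpha^2\le L\Delta$ and $\mu^2\le d$.*

*Choose $\eta=\gamma K$ with $\eta L\chi\le1/4$ and $H(\sqrt{\eta L}+\eta L\chi^2)\le\alpha$. Put $T=\lceil\Delta/(\eta\alpha^2)\rceil$ and $\sigma^2=\eta\alpha^2/(Ld)$. Then, for an absolute constant $C$,*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f_S(\hat x^t)\|^2\le9\alpha^2,\qquad \mathbb P(U<T)\le C\Big(\frac{|R|(\zeta+\alpha)\sqrt{L\Delta d}}{\mu N\alpha^2}\Big)^2.$$

The number of clients that can leave with little chance of replay is thus linear in $N$. It depends on their heterogeneity $\zeta$. The gradient bound and the topology affect only the step size, and hence the number of rounds.

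### 4.2. Extension to Sequential Unlearning Requests

Let requests arrive at rounds $t_1\le t_2\le\cdots\le T$, and let $R_j$ be the union of the first $j$ deleted sets. After each request, store the uncorrected models for $t\le U$ and the replayed models for $t>U$. To serve request $j$, apply steps 2–5 with $R=R_j$ to the currently stored trajectory, using (3) for the flux. We call this procedure **MIX-SDU**.

**Theorem 4.6.** *Let $\theta<1/2$, and let Assumption 3.1 hold for every retained set. For each $j$, the trajectory produced by MIX-SDU for request $j$ is $\mu$-certified against retraining from scratch on $\mathcal I\setminus R_j$.*

The parameter $\mu$ does not degrade with $j$. The score measures the combined influence of $R_j$, and the checkpoint moves back as far as that requires.

## 5. Lower Bounds

Fix $\rho,\gamma,L,K$. We say that a factor $A$ is *forced* if, for all $\sigma,\Omega>0$, there is an instance with the following properties.

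- The losses are quadratic, $d\le2$, and Assumptions 3.1 and 3.2 hold with rerouting.
- The deleted client is online only in round $0$. Its trace is $\Omega^0=\Omega$ and $\Omega^t=0$ for $t\ge1$.
- For every $q$ and every fixed checkpoint $1\le U\le T$, the final model $\hat x^T$ alone is not $\mu$-certified for any $\mu<A\Omega/\sigma$.

Every valid score must then assign at least $A\Omega$ to this trace. With a smaller budget, the only safe checkpoint is $U=0$.

**Theorem 5.1.**

*(a) Let $\theta'<\theta<1/2$. For all large $N$, the factor $N^{\theta'}$ is forced for some $T=O(\log N)$, with either shared or private noise.*

*(b) Let $\theta>1/2$, with shared noise. For all large $N\equiv1\pmod4$ and all $T\ge3$, the factor $c_0(\lambda\Gamma)^T/\sqrt T$ is forced, where $c_0>0$ is independent of $N$ and $T$.*

*(c) Take shared noise, $q=0$ and $N\ge1/\lambda$. There is an instance with linear losses and constant flux on which, for $U=T$, the model $\hat x^T$ is $\mu$-certified exactly when $\|m\|_{<T}\le\mu\sigma$.*

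Part (a) matches the exponent in (6), and part (b) shows that the threshold in Theorem 4.3 cannot be raised. Part (c) shows that the first term of (5) is exact for $q=0$, including its $\sqrt T$ growth.

With private noise and $q=0$, the score $\sqrt N\|\Omega\|_{<t}$ is valid for every $\theta$. To see this, absorb $\phi_i^t$ into client $i$'s own noise for $t<U$. The standardized shift in round $t$ has squared norm $\sum_i\|\phi_i^t\|^2/(N\sigma^2)\le N(\Omega^t)^2/\sigma^2$, so Lemma A.1 applies. For $\theta\ge1/2$, part (a) with a smaller smoothness constant forces $N^{1/2-o(1)}$. The optimal factors are therefore as follows.

*Table 2.* Worst-case factor by which a certificate must amplify a client's influence.

| Noise | $\theta<1/2$ | $\theta>1/2$ |
|---|---|---|
| Shared | $N^{\theta\pm o(1)}$ | exponential in $T$ |
| Private | $N^{\theta\pm o(1)}$ | $N^{1/2\pm o(1)}$ |

These lower bounds concern checkpoint certificates for the protocol (2). They do not rule out other learning algorithms. All proofs are in Appendix A.1.

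## 6. Conclusion

For noisy decentralized SGD, non-convexity costs the expansion accumulated over one mixing time, however long training lasts. This gives a traceable certificate with the optimal network exponent and a sharp threshold. The critical case $\theta=1/2$ with shared noise remains open, as do requests chosen after seeing released models. We have not evaluated the method experimentally.

## Impact Statement

This work is theoretical. A deployment would have to keep its seeds and checkpoints confidential, since the certificate does not cover them.

# A. Appendix

## A.1. Details of Theoretical Results

We use two standard facts. First, $\mathcal G_i^t-\mathrm{id}$ is Lipschitz with constant $\sum_{k<K}\gamma L(1+\gamma L)^k=\beta$. Hence, for any $x,x'$,

$$\mathcal G_i^t(x)-\mathcal G_i^t(x')=M(x-x')\quad\text{for some }M\text{ with }\|M-I\|\le\beta.\tag{8}$$

Indeed, put $v=x-x'$ and $w=\mathcal G_i^t(x)-\mathcal G_i^t(x')-v$. Take $M=I+wv^\top/\|v\|^2$, or $M=I$ if $v=0$.

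The second fact is the Gaussian filter (Smith and Thakurta, 2022; Koskela et al., 2023). We include a proof of the form we need.

**Lemma A.1.** *Let $z=(z^t)$ be finitely many independent standard Gaussian vectors. Let $a^t$ be a measurable function of $(z^p)_{p<t}$, with $\sum_t\|a^t\|^2\le\mu^2$ always. Then $z+a$ and $z$ satisfy both inequalities of Definition 3.3 with $\delta=\delta_\mu(\epsilon)$.*

*Proof.* Append one Gaussian coordinate and shift it so that $\sum_t\|a^t\|^2=\mu^2$ exactly. The map $z\mapsto z+a$ is invertible round by round, so $a^t$ is a function $b^t$ of the earlier coordinates of $z+a$. The law of $z+a$ therefore has density $e^\ell$ with respect to the standard Gaussian law, where

$$\ell(z)=\sum_t\langle b^t(z^{<t}),z^t\rangle-\mu^2/2.$$

Successive conditioning gives $\mathbb E\exp(s\sum_t\langle b^t,z^t\rangle-s^2\mu^2/2)=1$ for all real $s$. Thus $\ell\sim\mathcal N(-\mu^2/2,\mu^2)$, exactly as for the pair $\mathcal N(\mu,1),\mathcal N(0,1)$. The least values of $\delta$ in the two directions are $\mathbb E(e^\ell-e^\epsilon)_+$ and $\mathbb E(1-e^{\epsilon+\ell})_+$. They depend only on the law of $\ell$, so both equal $\delta_\mu(\epsilon)$. ∎

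### A.1.1. Proof of Proposition 4.1

A doubly stochastic matrix does not increase $|\cdot|_1$. By (3),

$$|x^{t+1}-\omega^{t+1}|_1\le\Gamma_0|x^t-\omega^t|_1+\Omega^t,$$

which gives the bound.

For the instance, take $d=1$, $x^0=0$, $Q^t=J$ and rerouting, so that $\|P^t-J\|_2\le1/N$. Let $F_i=-Lx^2/2$ for $i\ne c$, and $F_c=-Lx^2/2-x$. The local maps are $x\mapsto\Gamma x$ and $x\mapsto\Gamma x+\beta/L$. All models agree after mixing, so (1) is zero.

The flux is $\phi_i^t=\Omega:=\beta/(LN)$, and $\bar x^{t+1}=\Gamma\bar x^t+\Omega$, whereas retraining stays at $0$. The gap at round $U$ is therefore $\Omega(\Gamma^U-1)/\beta$. Later retained rounds multiply the gap and the perturbation by the same factor, so their ratio must be at most $\mu$. ∎

### A.1.2. Proof of Lemma 4.2

Normalize $|\phi|_1=1$. Consider the unprojected response $v_0=\phi$, $v_{k+1}=P^kM^kv_k$, and put $a_i=\|\phi_i\|$. The entries of each $P^k$ are nonnegative, so

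$$\|v_{k,i}\|\le\Gamma^k\,(P^{k-1}\cdots P^0a)_i.$$

The vector $P^{k-1}\cdots P^0a$ has average $1$. Its deviation from that average has $|\cdot|_2$-norm at most $\lambda^k|a|_2\le\lambda^k\sqrt n$. Since $\lambda^\tau\sqrt n\le1$,

$$|v_k|_1\le\Gamma^k,\qquad |v_\tau|_2\le\sqrt2\,\Gamma^\tau.$$

Now put $r_k=e_k-\Pi v_k$, so $r_0=0$. Because $\Pi P^k\mathbf 1=0$,

$$r_{k+1}=\Pi P^kM^kr_k-\Pi P^k(M^k-I)(\bar v_k\mathbf 1).$$

Hence $|r_{k+1}|_2\le\lambda\Gamma|r_k|_2+\lambda\beta\Gamma^k$. The condition $\lambda\Gamma<1$ says that $\lambda\beta<1-\lambda$, so induction gives $|r_k|_2\le\Gamma^k$. Therefore

$$|e_k|_1\le2|v_k|_1+|r_k|_2\le3\Gamma^k,\qquad |e_\tau|_2\le(\sqrt2+1)\Gamma^\tau\le3\Gamma^\tau.$$

For $k\ge\tau$, iterate $|e_{k+1}|_2\le\lambda\Gamma|e_k|_2$ and use $|e_k|_1\le|e_k|_2$. ∎

### A.1.3. Proof of Theorem 4.3

Call a stored trajectory *causal* if it starts at $x^0$ and every $x_i^{t+1}-\sigma Z_i^t$ is $\mathcal F_t$-measurable. Training is causal, and this is the only property of $x$ that we use.

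Causality makes $\phi^t,m^t,o^t$ and $\Upsilon(t+1)$ measurable with respect to $\mathcal F_t$. Since $\Upsilon$ is nondecreasing, $\{U\le t\}=\{\Upsilon(t+1)>\mu\sigma\}\in\mathcal F_t$ for $t<t_u$.

*Step 1: the coupling.* Let $\phi_*^t,m_*^t,o_*^t$ equal $\phi^t,m^t,o^t$ for $t<U$, and zero otherwise. They are $\mathcal F_t$-measurable. By (3) and $o^{t+1}=o^t+\bar\phi^t-m^t$, every $t<T$ satisfies

$$\tilde x^{t+1}=P^t\mathcal G^t(\tilde x^t+o_*^t\mathbf 1)+\Pi\phi_*^t+(m_*^t-o_*^t)\mathbf 1+\sigma Z^t.$$

We construct a shifted retraining run,

$$\omega^0=x^0\mathbf 1,\qquad \omega^{t+1}=P^t\mathcal G^t(\omega^t)+\sigma Z^t+u^t\mathbf 1,$$

and put $e^t=\tilde x^t-\omega^t$. Given $\omega^t$, use (8) to choose a block-diagonal $M^t$ with

$$\mathcal G^t(\tilde x^t+o_*^t\mathbf 1)-\mathcal G^t(\omega^t)=M^t(e^t+o_*^t\mathbf 1).$$

Then define

$$u^t=m_*^t+\overline{(M^t-I)(e^t+o_*^t\mathbf 1)}.$$

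By induction, $u^t$ is $\mathcal F_t$-measurable. Subtracting the two recursions gives

$$e^{t+1}=P^tM^te^t+P^t(M^t-I)(o_*^t\mathbf 1)+\Pi\phi_*^t+(m_*^t-u^t)\mathbf 1.$$

If $\bar e^t=0$, the choice of $u^t$ makes the right side average to zero. As $e^0=0$, we get $\bar\omega^t=\hat x^t$ for all $t$, and

$$e^{t+1}=\Pi P^tM^te^t+\Pi\phi_*^t+\Pi P^t(M^t-I)(o_*^t\mathbf 1).$$

*Step 2: the size of the shift.* Fix an outcome, and hence the matrices $M^t$. The last recursion is linear in its two inputs. Apply Lemma 4.2 to the first input and the contraction in $|\cdot|_2$ to the second:

$$|e^t|_1\le\sum_{p<\min\{t,U\}}\Big(h_{t-p-1}\Omega^p+(\lambda\Gamma)^{t-p-1}\lambda\beta\|o^p\|\Big).\tag{9}$$

Also, $\|u^t\|\le\|m_*^t\|+\beta\|o_*^t\|+\beta|e^t|_1$. Young's convolution inequality now yields

$$\|u\|_{<T}\le\|m\|_{<U}+\beta\Big(1+\frac{\lambda\beta}{1-\lambda\Gamma}\Big)\|o\|_{<U}+\mathcal K_1\|\Omega\|_{<U}.\tag{10}$$

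The bracket equals $(1-\lambda)/(1-\lambda\Gamma)$. By (4), $\|o\|_{<U}\le\frac q{1-q}\|m\|_{<U}$. The right side of (10) is thus at most $\Upsilon(U)$, which proves (i).

*Step 3: the certificate.* In either noise mode, write $Z_i^t=z^t+Z_i'^t$, where $z^t$ is the average over $\mathcal I$. Then $z^t$ is standard Gaussian and independent of $Z'$. Condition on all samples and on $Z'$.

The consensus trajectory of retraining is now a fixed function $\Psi(z)$, and (i) says that $\hat x=\Psi(z+u/\sigma)$. Each $u^t$ depends only on $z^{<t}$, and $\|u/\sigma\|_{<T}\le\mu$ by (7). Lemma A.1 gives both inequalities conditionally. Averaging over the conditioning proves (ii). ∎

### A.1.4. Proof of Corollary 4.4

At $t=T$, every index $T-p-1$ in (9) is at least $\tau+k$. By Lemma 4.2, the same sum then bounds $|e^T|_2$. Summing the geometric tails and comparing with the right side of (10),

$$|e^T|_2\le(\lambda\Gamma)^k\,\frac{3\Gamma^\tau\|\Omega\|_{<U}+\lambda\beta\|o\|_{<U}}{1-\lambda\Gamma}\le(\lambda\Gamma)^k\,\frac{\Upsilon(U)}\beta.$$

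Shift the final noise of client $i$ in the run $\omega$ by $e_i^T$. All perturbed local models then agree. This standardized shift has norm $\sqrt n\,|e^T|_2/s\le\mu$. The total squared shift is at most $2\mu^2$, and Lemma A.1 applies. ∎

### A.1.5. Proof of Corollary 4.5

We have $1-q\le\beta\le2\eta L$ and $\beta\chi\le1/2$. Hence $\theta<1/2$, $\mathcal K_0\le3$ and $\mathcal K_1\le20\eta L\chi$.

*Stationarity.* Use the run $\omega$ of Theorem 4.3. Neither the shared noise nor $u^t$ affects $\Pi\omega^t$, and each local phase moves a model by at most $\eta H$. So $|\Pi\omega^t|_2\le\eta H\lambda/(1-\lambda)$, and the inner iterates of round $t$ are within $\eta H\chi$ of $\hat x^t$ in $|\cdot|_2$. We can write

$$\hat x^{t+1}=\hat x^t-\eta g^t+u^t+\sigma z^t,$$

where $g^t$ averages the stochastic gradients of the round and $\|g^t\|\le H$.

The state $\omega^t$ is determined by earlier rounds. Given those rounds, the mean of $g^t$ is therefore within $\eta LH\chi$ of $\nabla f_S(\hat x^t)$. Also, $z^t$ is independent of $\mathcal F_t$. Smoothness, the inequality $ab\le a^2/4+b^2$ and $L\le1/\eta$ give

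$$\mathbb Ef_S(\hat x^{t+1})\le\mathbb E\Big[f_S(\hat x^t)-\frac\eta2\|\nabla f_S(\hat x^t)\|^2+\frac2\eta\|u^t\|^2\Big]+\eta(\eta LH\chi)^2+L\eta^2H^2+\frac{Ld\sigma^2}2.$$

Summing over $t$, the average squared gradient norm is at most

$$\frac{2\Delta}{\eta T}+2\big[(\eta LH\chi)^2+\eta LH^2\big]+\frac{Ld\sigma^2}\eta+\frac{4\mu^2\sigma^2}{\eta^2T}\le(2+2+1+4)\alpha^2.$$

*Replay.* In the training run, let $D_i^t$ and $B_i^t$ be the deviations of $x_i^t$ and of $y_i^t-x_i^t$ from their averages over $\mathcal I$. For a product of $k$ mixing matrices, each row is within $\min\{2,\sqrt N\lambda^k\}$ of uniform in $\ell_1$. Summing over $k$ gives $\|D_i^t\|\le2\eta H\chi$, and so $\Omega^t\le6|R|\eta H\chi/n$.

By the symmetry of $Q^t$,

$$n\bar\phi^t=\sum_{c\in R}\big(y_c^t-(Q^ty^t)_c\big)=\sum_{c\in R}\big(B_c^t+D_c^t-D_c^{t+1}\big).$$

Moreover, $m^t=(1-q)\sum_{p\le t}q^{t-p}\bar\phi^p$. Each $c\in R$ contributes three terms to $nm^t$.

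- The conditional means of the $B_c^p$ contribute at most $\eta\zeta+6\eta^2LH\chi$.
- The centered parts of the $B_c^p$ are martingale differences of norm at most $4\eta H$. They contribute at most $4\eta H\sqrt{1-q}$ in root mean square.
- By summation by parts, the differences of $D_c$ contribute at most $4(1-q)\eta H\chi$.

With the bounds on $\mathcal K_0,\mathcal K_1$ and the choice of $\eta$, we obtain

$$\mathbb E\,\Upsilon(T)^2\le C\,(|R|/N)^2\,\eta^2T\,(\zeta+\alpha)^2.$$

Finally, apply Markov's inequality to $\{\Upsilon(T)>\mu\sigma\}$ and use $T\le2\Delta/(\eta\alpha^2)$. ∎

### A.1.6. Proof of Theorem 4.6

Suppose that the stored trajectory $x$ is causal, and let $x'$ be the one stored after a request. On the retained clients,

$$x'^{\,t+1}-\sigma Z^t=\mathbb 1_{\{U>t\}}\,(x^{t+1}-\sigma Z^t)+\mathbb 1_{\{U\le t\}}\,P^t\mathcal G^t(\tilde x^t).$$

The right side is $\mathcal F_t$-measurable, so $x'$ is causal. By induction, every stored trajectory is causal. The proof in A.1.3 therefore applies to request $j$ with $R=R_j$. ∎

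### A.1.7. Proof of Theorem 5.1

In each part we find a coordinate in which $\hat x^T$ and the retrained average are Gaussian with equal variance. If their means are $\mu'$ standard deviations apart, then no $\mu<\mu'$ can be certified.

*The first round in (a) and (b).* Let $S=\{1,\dots,n\}$, $N=n+1\ge2/\lambda$ and $x^0=0$. All retained losses have zero gradient at $0$. Client $c$ has a linear loss for which $y_c^0$ is $a>0$ times the first basis vector. Let

$$Q^0=(1-\lambda/2)J+(\lambda/2)E_0,$$

where $E_0$ is the permutation matrix exchanging $c$ and client $1$. Rerouting gives $\|P^0-J\|_2\le\lambda/2+1/N\le\lambda$. From round $1$ on, $c$ is isolated.

The flux consists of $\lambda a/2$ at client $1$ and a uniform part of size at most $a/n$. Thus $\Omega^0\le a/n$, and we choose $a$ to make $\Omega^0=\Omega$. The correction $o^U$ is a deterministic uniform shift of the first coordinate, also of size at most $a/n$.

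**(a)** Take $d=1$, and fix $r\in(0,\rho)$ with $\log\Gamma/\log(1/r)>\theta'$. Choose disjoint layers of retained clients with $V_1=\{1\}$ and $|V_{t+1}|=\lceil|V_t|/r\rceil$. Let $T$ be the largest index for which $V_1,\dots,V_T$ together contain at most $n/\log^2n$ clients. Since $|V_t|=\Theta(r^{-t})$,

$$T=(1-o(1))\frac{\log n}{\log(1/r)}.$$

Clients in these layers have loss $-Lx^2/2$, and the other retained clients have loss zero. The local phase is then a diagonal matrix $M$ with entries $\Gamma$ and $1$.

*The network.* For $1\le t<T$, let $W_t=S\setminus(V_t\cup V_{t+1})$, and put

$$r_t=\frac{|V_t|}{|V_{t+1}|}\le r,\qquad s_t=(1-r_t)\frac{|V_{t+1}|}{|W_t|}=o(1).$$

Define the symmetric matrix $P^t$ to have entries

- $1/|V_{t+1}|$ between $V_t$ and $V_{t+1}$,
- $(1-r_t)/|W_t|$ between $V_{t+1}$ and $W_t$,
- $(1-s_t)/|W_t|$ within $W_t$,

and zero elsewhere. Its rows sum to one. It annihilates vectors with zero sum on each of the three classes. On vectors that are constant on each class, it acts as

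$$\begin{pmatrix}0&1&0\\ r_t&0&1-r_t\\ 0&s_t&1-s_t\end{pmatrix}.$$

The eigenvalues of this matrix are $1$ and the roots of $x^2+s_tx-r_t(1-s_t)$. These roots have modulus at most $\sqrt r+s_t\le\lambda$ for large $n$, so Assumption 3.1 holds.

*The response.* Set $w^T=\mathbf 1$ and $w^t=MP^tw^{t+1}$. Adding $v$ to the state at time $t$ changes the final average by $\langle w^t,v\rangle/n$. By backward induction, $w^t$ is nonnegative and equals $\Gamma^{T-t}$ on $V_t$. Also $\bar w^t\ge\bar w^{t+1}$, and

$$|\Pi w^t|_2\le\beta\bar w^{t+1}+\lambda\Gamma|\Pi w^{t+1}|_2.$$

Since $\lambda\Gamma<1$, this gives $|w^t|_2\le C\bar w^t$, with $C$ independent of $n$. The layers hold at most a fraction $1/\log^2n$ of the clients, so Cauchy–Schwarz gives

$$\bar w^t\le\bar w^{t+1}+\frac{\beta}{\log n}|w^{t+1}|_2\le\Big(1+\frac{C\beta}{\log n}\Big)\bar w^{t+1}.$$

As $T=O(\log n)$, we conclude that $|w^t|_2=O(1)$ for all $t$.

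The variance of $\langle w^t,Z^{t-1}\rangle/n$ is $(\bar w^t)^2$ for shared noise and $(N/n)|w^t|_2^2$ for private noise. Both final averages thus have the same variance, which is $O(\sigma^2T)$. Their means differ by at least

$$\Big(\frac\lambda2\,\Gamma^{T-1}-O(1)\Big)\frac an.$$

Since $a/n\ge\Omega$ and $\Gamma^{T-1}=n^{\log\Gamma/\log(1/r)-o(1)}$, the gap exceeds $N^{\theta'}\Omega/\sigma$ standard deviations for large $N$.

**(b)** Take $d=2$, with coordinates $(x_{(1)},x_{(2)})$. Split $S$ into four equal groups $V_+,V_-,W_+,W_-$ with $1\in V_+$. Give $V_\pm$ the loss $-Lx_{(1)}^2/2$. Give $W_\pm$ the loss $h(x_{(1)}\mp x_{(2)})^2/4$, where $h=\min\{L,1/\gamma\}$. On $W_\pm$, the local phase sends the second coordinate to

$$(1-b)\,x_{(2)}\pm b\,x_{(1)},\qquad b=\tfrac12\big(1-(1-\gamma h)^K\big)\in(0,\tfrac12].$$

For $t\ge1$, let $P^t=(1-\lambda)J+\lambda E_t$. In round $T-2$, $E_t$ is a symmetric permutation exchanging $V_+$ with $W_+$ and $V_-$ with $W_-$. In the other rounds, it averages within each of $V_+$, $V_-$ and $W_+\cup W_-$. Assumption 3.1 holds in both cases.

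Let $D_V^t$ be the mean first coordinate on $V_+$ minus that on $V_-$, and define $D_W^t$ likewise. Uniform shifts, including the shared noise, affect neither quantity. We have $D_V^1=2\lambda a/n$ and $D_W^1=0$. Each round before $T-2$ multiplies $D_V$ by $\lambda\Gamma$ and leaves $D_W=0$. The exchange then gives

$$D_W^{T-1}=(\lambda\Gamma)^{T-2}\,\frac{2\lambda a}n.$$

In retraining, $D_W^t=0$ for all $t\le T-1$.

Let $p_V$ and $p_W$ be the mean second coordinates on $V_+\cup V_-$ and on $W_+\cup W_-$. The local phase maps them to $p_V$ and $(1-b)p_W+bD_W/2$. Mixing applies a doubly stochastic $2\times2$ matrix, and the noise adds $\sigma z^t_{(2)}$ to both. Hence

$$\hat x^T_{(2)}=\frac b4D_W^{T-1}+\sigma\sum_{t<T}\kappa_tz^t_{(2)}$$

with deterministic $\kappa_t\in[0,1]$. Retraining gives the same expression without the first term. The gap is at least $\frac{b\lambda}2(\lambda\Gamma)^{T-2}\,\Omega/(\sigma\sqrt T)$ standard deviations.

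**(c)** Take $d=1$, $x^0=0$ and $Q^t=J$. Let the retained losses be zero and let $c$ have a linear loss. The flux $\bar\phi$ is constant, and $\hat x^T=T\bar\phi+\sigma\sum_tz^t$, whereas retraining gives $\sigma\sum_tz^t$. The gap is exactly $\sqrt T\,|\bar\phi|/\sigma=\|m\|_{<T}/\sigma$ standard deviations. ∎
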